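\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}_\beta}
\newcommand{\N}{\mathcal{N}}

\title{\Large\bf Posterior Asymptotic Normality for All Coordinates at Once
in High-dimensional Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the sparse regression model $Y=Xb+\epsilon$, a prior can be tailored to one
coordinate so that the posterior of that coordinate is asymptotically normal
around a de-biased estimator. We ask whether a single prior can do this for all
$p\geq n$ coordinates, and show that it can. The prior is proper and explicit,
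does not depend on the sparsity $s$, and has as its posterior a Gaussian
distribution truncated to a parallelepiped. Under conditions on the design that
allow correlated Gaussian covariates, this posterior can be coupled with the
normal approximation of the de-biased LASSO so that the largest error over all
coordinates is $O(s\log p/\sqrt n)$ standard errors. Its mode is exactly a
de-biased LASSO, and it yields simultaneous credible bands with asymptotically
exact coverage. No lower bound on the nonzero coefficients is needed, and a
variant of the prior needs no upper bound either.
\end{abstract}

\section{Introduction.}

Suppose we observe
\begin{equation}\label{model}
Y=Xb+\epsilon,\qquad \epsilon\sim\N(0,I_n),
\end{equation}
where $X$ is an $n\times p$ matrix with columns $X_1,\dots,X_p$ and
$p\geq n\geq3$. We study posterior distributions of $b$ under the law $\Pb$ given
by a true vector $\beta$ with at most $s$ nonzero entries. A prior may depend on
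$X$, but not on $Y$. For vectors, $|\cdot|$ is the Euclidean norm, $|\cdot|_q$ the
$l_q$ norm and $|\cdot|_0$ the size of the support. For matrices, $\|\cdot\|$ is
the operator norm and $|\cdot|_{\max}$ the largest absolute entry. Put
\[
G=X^TX/n,\qquad \lambda_n=\sqrt{(\log p)/n},\qquad \rho=p/n .
\]

The de-biased LASSO~\cite{ZZ,vdG,JM} treats all coordinates together. If $\Omega$
is an approximate inverse of $G$ and $s\log p=o(\sqrt n)$, then under standard
design conditions it is within $o_p(n^{-1/2})$, in every coordinate
simultaneously, of
\begin{equation}\label{oracle}
\beta^\circ=\beta+\Omega X^T\epsilon/n .
\end{equation}
Posteriors from the usual sparse priors behave differently. They resemble
mixtures of normal distributions over submodels, which reduce to a single normal
when the nonzero coefficients are large~\cite{CSV}. Yang dispensed with large
coefficients by concentrating on one coordinate.

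\begin{theorem}[{\cite{Yang}}]\label{th.yang}
Suppose that $X$ satisfies a restricted eigenvalue condition, that
$|X_1|=O(\sqrt n)$ and $\max_{i\geq2}|X_1^TX_i|/|X_1|^2=O(\lambda_n)$, and that
$s\log p=o(\sqrt n)$. Then for a suitable prior the posterior law of
$|X_1|(b_1-\hat\beta_1)$ converges weakly to $\N(0,1)$ in $\Pb$-probability, where
$\hat\beta_1=\beta_1+X_1^T\epsilon/|X_1|^2+o_p(n^{-1/2})$.
\end{theorem}

Yang's prior is nearly flat in $b_1$ and sparse in the other coordinates. Inference
on $b_2$ requires another prior, and $p$ credible intervals require $p$
incompatible priors. Can one prior produce all of them?

The existing constructions do not answer this. Castillo, L'Huillier, Ray and
Travis~\cite{CLRT} extend Yang's reparametrization to a prespecified set of
$k=o(n)$ coordinates and prove normality of a variational posterior. The
reparametrization needs the $k$ columns to be linearly independent, so it cannot
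go past $k=n$. Chen, Fang and Liu~\cite{CFL} handle a growing number of
coordinates by correcting posterior draws afterwards. As they point out, the
corrected law is not produced by a coherent Bayesian model. For nonparametric
models, Castillo and Nickl~\cite{CN} prove posterior normality in norms of
supremum type, while Ritov et al.~\cite{RBGK} describe the difficulty of finding a
prior that suits many functionals. In~\eqref{model} the difficulty is that each
coordinate must be left unshrunk as a target, yet treated as sparse when it is a
nuisance for the others.

We show that one prior is nevertheless enough. It is built from a symmetric
positive definite matrix $\Sigma$, which may be any function of $X$. For nearly
orthogonal columns, as in Theorem~\ref{th.yang}, one takes $\Sigma=I$. Write
\[
\Omega=\Sigma^{-1},\qquad A=G-\Sigma .
\]
We assume the following for a constant $K\geq1$.

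\begin{assumption}\label{a.inv}
The eigenvalues of $\Sigma$ lie in $[1/K,K]$, and
$|\Omega G-I|_{\max}\leq K\lambda_n$.
\end{assumption}

\begin{assumption}\label{a.re}
The matrix $A$ is invertible, and for all $v\in\R^p$,
\[
v^TA\Omega Av\geq\rho\left(|v|^2/K-K\lambda_n^2|v|_1^2\right).
\]
\end{assumption}

\begin{assumption}\label{a.size}
$\max_jG_{jj}\leq K$ and $\|G\|\leq K\rho$.
\end{assumption}

\begin{remark}
Assumption~\ref{a.re} is a restricted eigenvalue condition for $A$. If
$X\Omega X^T/n\succeq wI_n$ with $w\geq2$, then every eigenvalue $t$ of
$\Omega^{1/2}G\Omega^{1/2}$ is $0$ or at least $w$, so $(t-1)^2\geq wt/4$. Hence $A$
is invertible and $A\Omega A\succeq(w/4)G$. When $w$ is of order $\rho$, the
assumption therefore follows from the familiar bound
$v^TGv\geq c|v|^2-C\lambda_n^2|v|_1^2$. Our assumptions ask more of $X$ than
Theorem~\ref{th.yang} does. Proposition~\ref{prop.gauss} verifies them for
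Gaussian designs with any well-conditioned covariance, known or unknown.
\end{remark}

For a tuning constant $L$, the prior has Lebesgue density
\begin{equation}\label{prior}
\pi(b)\propto\exp\left(\frac n2\,b^TAb\right)\mathbf 1\{|Ab|_\infty\leq\eta\},
\qquad \eta=L\rho\lambda_n .
\end{equation}
It is proper because $A$ is invertible.

\begin{theorem}\label{th.main}
There are positive constants $c,C,L_0$, depending only on $K$, with the following
property. Let Assumptions~\ref{a.inv}--\ref{a.size} hold, let $L\geq L_0$ and
$1\leq s\leq cn/\log p$, and suppose
\begin{equation}\label{signal}
|\beta|_0\leq s,\qquad |A\beta|_\infty\leq\eta/4 .
\end{equation}
With $\Pb$-probability at least $1-1/p$, a draw $b$ from the posterior
under~\eqref{prior} can be coupled, given $Y$, with $Z\sim\N(0,I_p)$ so that
\[
\sqrt n\,(b-\beta^\circ)=\Omega^{1/2}Z+R,
\]
where
\begin{align}
\E\big(|R|_\infty\mid Y\big)&\leq CL\,\frac{s\log p}{\sqrt n},\label{sup}\\
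\frac1p\,\E\big(|R|^2\mid Y\big)&\leq CL^2\,\frac{s\log p}{n}.\label{avg}
\end{align}
\end{theorem}

For fixed $L$, bound~\eqref{sup} gives joint normality of all $p$ coordinates under
the sparsity condition that Theorem~\ref{th.yang} uses for one.
Bound~\eqref{avg} gives marginal normality of all but $o(p)$ coordinates as soon
as $s\log p=o(n)$. For Gaussian designs with covariance $\Sigma$, the second
condition in~\eqref{signal} allows $|\beta|$ to be as large as a multiple of
$Lp/n$. Theorem~\ref{th.large} removes that condition.

To state the consequences for credible sets, let $\bar b$ be the posterior mean
and put
\[
r_n=Ls\log p/\sqrt n,\qquad \omega_n=|\Omega G\Omega-\Omega|_{\max}.
\]
The number $\omega_n$ compares $\Omega$ with the sampling covariance of
$\sqrt n\beta^\circ$.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{th.main}, fix $\alpha\in(0,1)$ and let
$n\to\infty$. The following hold uniformly over $\beta$ satisfying~\eqref{signal}.
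\begin{enumerate}
\item[(a)] If $r_n\to0$, then $\sqrt n|\bar b-\beta^\circ|_\infty\to0$ and
\[
\max_{j\leq p}\big\|\mathcal L\big(\sqrt n(b_j-\bar b_j)\mid Y\big)
-\N(0,\Omega_{jj})\big\|_{TV}\to0
\]
in $\Pb$-probability. If also $\omega_n\to0$, the coverage of the equal-tailed
$1-\alpha$ credible interval for $b_j$ tends to $1-\alpha$, uniformly in $j$.
\item[(b)] Let $\hat q$ be the posterior $1-\alpha$ quantile of
$\max_j\sqrt{n/\Omega_{jj}}\,|b_j-\bar b_j|$. If $r_n\sqrt{\log p}\to0$ and
$\omega_n\log^2p\to0$, then
\[
\Pb\left\{|\beta_j-\bar b_j|\leq\hat q\sqrt{\Omega_{jj}/n}
\text{ for all }j\leq p\right\}\to1-\alpha .
\]
\end{enumerate}
\end{corollary}

This posterior is meant for inference on coordinates. Like the distribution
$\N(\beta^\circ,\Omega/n)$ that it approximates, it has dense draws and Euclidean
spread of order $\sqrt{p/n}$, so it should not be used for prediction.

Below, $c$, $C$ and $L_0\geq1$ depend only on $K$ and may be adjusted from line to
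line.

\section{The prior and the ideas behind it.}

\subsection{How can a constraint remove the bias?}\label{sec.mode}

Let $z=X^TY/n$. Replacing $G$ by $\Sigma$ in the least squares criterion gives
$\frac12b^T\Sigma b-z^Tb$, which is minimized at $\Omega z$. Since
\begin{equation}\label{z}
z=\Sigma\beta^\circ+A\beta,
\end{equation}
this minimizer is $\beta^\circ+\Omega A\beta$. Its bias is a combination of at most
$s$ columns of $\Omega A$. In the inner product defined by $\Sigma$, those columns
are normal to facets of $\{|Ab|_\infty\leq\eta\}$. Projection onto this set can
therefore remove most of the bias.

Two preliminary facts will be used throughout. By Assumptions~\ref{a.inv}
and~\ref{a.size}, $|Ae_j|^2\leq2\|G\|G_{jj}+2K^2\leq4K^2\rho$. So with
$B=A\Omega^{1/2}$ and $K_1=4K^3$,
\begin{equation}\label{B}
\max_j|B^Te_j|^2\leq K_1\rho,\qquad
|B^Tv|^2\geq\rho\left(|v|^2/K_1-K_1\lambda_n^2|v|_1^2\right).
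\end{equation}
The second inequality gives $|v|\leq\sqrt{K_1/\rho}\,|B^Tv|+K_1\lambda_n|v|_1$.
Let $|S|\leq s$ and $T=S^c$, so that $|v|_1\leq\sqrt s|v|+|v_T|_1$. Choose $c$ so
small that $K_1\sqrt s\lambda_n\leq1/17$. Rearranging gives the first fact:
\begin{equation}\label{RE}
|v_S|_1\leq\sqrt s\,|v|\leq2\sqrt{K_1s/\rho}\,|B^Tv|+\tfrac1{16}|v_T|_1
\qquad\text{for all }v\in\R^p.
\end{equation}

Next, each coordinate of $A(\beta^\circ-\beta)$ is a centered normal variable with
variance $(A\Omega G\Omega A)_{jj}/n\leq4K^5\rho^2/n$. A union bound gives the
second fact: for $L\geq L_0$,
\begin{equation}\label{event}
\Pb(\mathcal E)\geq1-1/p,\qquad
\mathcal E=\{|A(\beta^\circ-\beta)|_\infty\leq\eta/4\}.
\end{equation}
On $\mathcal E$, condition~\eqref{signal} implies
$|A\beta^\circ|_\infty\leq\eta/2$.

\begin{theorem}\label{th.mode}
Define
\begin{align*}
\hat\beta&=\arg\min\left\{\tfrac12b^T\Sigma b-z^Tb:\ |Ab|_\infty\leq\eta\right\},\\
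\tilde\beta&=\arg\min_\theta
\left\{\tfrac12|\Omega^{1/2}(z-A\theta)|^2+\eta|\theta|_1\right\}.
\end{align*}
Then $\hat\beta=\tilde\beta+\Omega X^T(Y-X\tilde\beta)/n$. Under the conditions of
Theorem~\ref{th.main}, $\sqrt n|\hat\beta-\beta^\circ|_\infty\leq Cr_n$ on
$\mathcal E$.
\end{theorem}

\begin{proof}
The identity is an instance of LASSO duality~\cite{OPT}. Put
\[
b=\Omega(z-A\tilde\beta)=\tilde\beta+\Omega(z-G\tilde\beta).
\]
Optimality of $\tilde\beta$ means that $|Ab|_\infty\leq\eta$ and
$\tilde\beta^TAb=\eta|\tilde\beta|_1$. For any feasible $b'$ we then have
$(\Sigma b-z)^T(b'-b)=\eta|\tilde\beta|_1-\tilde\beta^TAb'\geq0$. Hence
$b=\hat\beta$.

For the bound we use the argument of~\cite{BRT}. Let $S$ be the support of
$\beta$ and $\Delta=\tilde\beta-\beta$. Comparing the criterion at $\tilde\beta$ and
at $\beta$, and using~\eqref{z},
\[
\tfrac12|B^T\Delta|^2\leq\Delta^TA\beta^\circ+\eta(|\Delta_S|_1-|\Delta_T|_1)
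\leq\tfrac32\eta|\Delta_S|_1-\tfrac12\eta|\Delta_T|_1 .
\]
Thus $|\Delta_T|_1\leq3|\Delta_S|_1$ and $|B^T\Delta|^2\leq3\eta|\Delta_S|_1$. Now
\eqref{RE} gives $|\Delta_S|_1\leq3\sqrt{K_1s/\rho}\,|B^T\Delta|$, and so
$|\Delta|_1\leq108K_1Ls\lambda_n$. Finally
$\hat\beta-\beta^\circ=-(\Omega G-I)\Delta$, and Assumption~\ref{a.inv} applies.
\end{proof}

\subsection{From the estimator to the posterior.}

Neither the constraint in Theorem~\ref{th.mode} nor the difference between the two
quadratic criteria involves $Y$. Both can therefore be placed in a prior, which
is how~\eqref{prior} arises. The posterior is
\begin{equation}\label{post}
\N(\Omega z,\Omega/n)\quad\text{conditioned on}\quad\{|Ab|_\infty\leq\eta\}.
\end{equation}
It is log-concave, its mode is $\hat\beta$, and in the coordinates $Ab$ it is a
Gaussian truncated to a cube. No sum over submodels appears.

By~\eqref{z}, the density of~\eqref{post} with respect to the target
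$\N(\beta^\circ,\Omega/n)$ is proportional to
\begin{equation}\label{tilt}
\exp(n\beta^TAb)\,\mathbf 1\{|Ab|_\infty\leq\eta\}.
\end{equation}
The exponential factor pushes $b$ toward the face on which
$(Ab)_j=\eta\,\mathrm{sign}(\beta_j)$ for all $j$ in the support of $\beta$. On that
face the factor is constant, so it causes no further distortion. The face has
codimension at most $s$, and by Assumption~\ref{a.inv} its normals $\Omega Ae_j$ are
small in every coordinate. Thus sparsity enters through the faces of the support
of the prior, and no coordinate has to be shrunk toward zero.

The proof makes this precise by writing a posterior draw as a draw from the
target plus a combination of the normals. The main task is to bound the $l_1$
norm of the coefficients of that combination.

\subsection{Signals of arbitrary size.}

A prior with bounded support cannot serve all sparse $\beta$. For that purpose we
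soften the constraint. Assume in addition that
\begin{equation}\label{rip}
\omega_n\leq K,\qquad
v^TAv\geq-K\sqrt s\,\lambda_n\,v^T\Sigma v\quad\text{whenever }|v|_0\leq2s .
\end{equation}
Choose $\delta\in[2K\sqrt s\lambda_n,3K\sqrt s\lambda_n]$ such that
$A'=A+\delta\Sigma$ is invertible. This excludes only finitely many values. Define
\begin{equation}\label{prior2}
\pi_s(b)=\exp\left(n\min_{|\theta|_0\leq s}
\left\{\tfrac12(b-\theta)^TA'(b-\theta)+\eta|\theta|_1\right\}\right).
\end{equation}

\begin{theorem}\label{th.large}
Let Assumptions~\ref{a.inv}--\ref{a.size} and~\eqref{rip} hold, with $L\geq L_0$ and
$1\leq s\leq cn/\log p$. The posterior under~\eqref{prior2} is proper and
log-concave. For every $\beta$ with $|\beta|_0\leq s$, it admits a coupling
satisfying~\eqref{sup} with $\Pb$-probability at least $1-2/p$.
Corollary~\ref{cor} holds for this posterior uniformly over all such $\beta$.
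\end{theorem}

Unlike~\eqref{prior}, this prior need not be integrable, depends on $s$, and
involves a combinatorial minimization.

\subsection{Which designs are covered?}

Let $\mathcal S(X)$ be the set of matrices $\Sigma$ for which
Assumptions~\ref{a.inv}--\ref{a.size} and~\eqref{rip} hold and
$\max(|A|_{\max},\omega_n)\leq K\lambda_n$. This set is determined by $X$, $K$ and
$s$.

\begin{proposition}\label{prop.gauss}
Let the rows of $X$ be independent $\N(0,\Sigma_0)$, where the eigenvalues of
$\Sigma_0$ lie in $[1/K_0,K_0]$. Suppose $p\geq n$ and $s\log p=o(n)$. There is a
$K$ depending only on $K_0$ such that $\Sigma_0\in\mathcal S(X)$ with probability
tending to one. For any nonrandom $\beta$, also
$|(G-\Sigma_0)\beta|_\infty\leq K\lambda_n|\beta|$ with probability tending to one.
\end{proposition}

If $\Sigma_0$ is unknown, we may use any member of $\mathcal S(X)$, much as
Javanmard and Montanari~\cite{JM} choose their approximate inverse subject to
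constraints on $X$ alone. Theorem~\ref{th.main} then covers the $s$-sparse $\beta$
with $|\beta|_1\leq L\rho/(4K)$, and Theorem~\ref{th.large} covers all $s$-sparse
$\beta$. No sparsity of $\Omega_0=\Sigma_0^{-1}$ is needed. We make no claim about
the cost of finding a member of $\mathcal S(X)$.

One can also recover the centering that uses $\Omega_0$. Let
$M=\max_j|\Omega_0e_j|_1$, and choose a member for which $\max_j|\Omega e_j|_1$ is
at most twice its infimum over $\mathcal S(X)$, hence at most $2M$. The identity
\[
\Omega-\Omega_0=\Omega(I-G\Omega_0)+(\Omega G-I)\Omega_0
\]
gives $|\Omega-\Omega_0|_{\max}\leq3KM\lambda_n$. Since
$|(\Omega-\Omega_0)G|_{\max}\leq2K\lambda_n$, each coordinate of
$(\Omega-\Omega_0)X^T\epsilon/\sqrt n$ has variance at most $6KM\lambda_n$. Both
bounds vanish if the rows of $\Omega_0$ have $o(n/\log p)$ nonzero entries. Each
marginal posterior then matches the efficient estimator of van de Geer et
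al.~\cite{vdG}, under their sparsity conditions on $\beta$ and $\Omega_0$.

\section{Proof of Theorem~\ref{th.main}.}

Work on the event $\mathcal E$. Let $S$ be the support of $\beta$, $T=S^c$ and
$\sigma=\mathrm{sign}(\beta_S)$. Write $\gamma=\N(0,I_p)$ and
\[
\ell=\sqrt n\,\eta=L\rho\sqrt{\log p},\qquad \tau=\frac1{n\ell},\qquad
\xi=\sqrt nA\beta^\circ .
\]
Then $|\xi|_\infty\leq\ell/2$. Substitute $b=\beta^\circ+\Omega^{1/2}u/\sqrt n$, so
that $\sqrt nAb=\xi+Bu$. By~\eqref{tilt}, the posterior law of $u$ is proportional
to $g(Bu)\gamma(du)$, where
\[
g(w)=\exp\left(\sqrt n\left[\beta^T(\xi+w)-\ell|\beta|_1\right]\right)
\mathbf 1\{|\xi+w|_\infty\leq\ell\}.
\]
This function is log-concave and takes values in $[0,1]$. The only other property
we need is a lower bound on one thin box.

\begin{lemma}\label{lem.box}
Let $B$ be an invertible matrix satisfying~\eqref{B} for some $K_1\geq1$, with
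$K_1\sqrt s\lambda_n\leq1/17$. Let $|S|\leq s$ and $T=S^c$. Let $g:\R^p\to[0,1]$ be
Borel and log-concave. Suppose that for some $y\in\R^S$ with
$|y|_\infty\leq2\ell$,
\begin{equation}\label{box}
g(w)\geq e^{-1}\quad\text{whenever}\quad
|w_S-y|_\infty\leq\tau\ \text{ and }\ |w_T|_\infty\leq\ell/2 .
\end{equation}
If $L\geq L_0$, there are random vectors $Z\sim\gamma$ and $\Theta$ such that
$Z+B^T\Theta$ has law proportional to $g(Bu)\gamma(du)$ and
\[
\E|B^T\Theta|^2\leq Cs\ell^2/\rho,\qquad
\E|\Theta|_1\leq Cs\ell/\rho,\qquad
\E|\Theta|\leq C\sqrt s\,\ell/\rho .
\]
Here $L_0$ and $C$ depend only on $K_1$.
\end{lemma}

We first finish the proof of the theorem. Take $y=(\ell-\tau)\sigma-\xi_S$, so
that $|y|_\infty\leq2\ell$. On the box in~\eqref{box} we have
$|\xi+w|_\infty\leq\ell$, and $\sigma_j(\xi_j+w_j)\geq\ell-2\tau$ for $j\in S$.
Hence $g(w)\geq\exp(-2\tau\sqrt n|\beta|_1)$ there. By~\eqref{signal},
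$|B^T\beta|\leq\sqrt{Kp}\,\eta/4$, so~\eqref{RE} gives
$|\beta|_1\leq\frac12\sqrt{KK_1s}\,\ell$. It follows that
\[
2\tau\sqrt n|\beta|_1\leq\sqrt{KK_1s/n}\leq1,
\]
which verifies~\eqref{box}.

Lemma~\ref{lem.box} now yields $\sqrt n(b-\beta^\circ)=\Omega^{1/2}Z+R$ with
\[
R=\Omega^{1/2}B^T\Theta=(\Omega G-I)\Theta .
\]
Therefore
\begin{align*}
\E|R|_\infty&\leq K\lambda_n\,\E|\Theta|_1\leq CLs\log p/\sqrt n,\\
\E|R|^2&\leq K\,\E|B^T\Theta|^2\leq CL^2s\rho\log p .
\end{align*}
These are~\eqref{sup} and~\eqref{avg}. \qed

\medskip

Lemma~\ref{lem.box} rests on the following coupling inequality. Its first bound
is Talagrand's transportation inequality, obtained from F\"ollmer's drift as
in~\cite[Section~3.1]{Lehec}. The second bound, for the same coupling, provides
the $l_1$ control.

\begin{lemma}\label{lem.couple}
Let $B$ be an invertible $p\times p$ matrix, let $T\subset\{1,\dots,p\}$, and let
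$g:\R^p\to[0,1]$ be Borel and log-concave. For $r\geq0$ put
\[
g_r(w)=\inf\{g(w+rv):|v|_\infty\leq1,\ v_{T^c}=0\},\qquad
m(r)=\int g_r(Bu)\,\gamma(du).
\]
Suppose $m(r_0)\geq e^{-D}$ for some $r_0>0$ and $D<\infty$. Then there are
$Z\sim\gamma$ and $\Theta$ such that $Z+B^T\Theta$ has law $g(Bu)\gamma(du)/m(0)$ and
\[
\E|B^T\Theta|^2\leq2D,\qquad \E|\Theta_T|_1\leq D/r_0 .
\]
\end{lemma}

\begin{proof}
By log-concavity, the infimum defining $g_r$ may be taken over the finitely many
vertices $v$ of the cube. Thus $(w,r)\mapsto g_r(w)$ is a finite minimum of
log-concave functions, and is log-concave. Marginals of log-concave functions
are log-concave~\cite{Prekopa}, so $m$ is log-concave. Since
$e^{-D}\leq m(r_0)\leq m(0)\leq1$, we obtain for $0<r\leq r_0$
\begin{equation}\label{slope}
\frac{m(r)}{m(0)}\geq\left(\frac{m(r_0)}{m(0)}\right)^{r/r_0}
\geq e^{-Dr/r_0}\geq1-\frac{Dr}{r_0}.
\end{equation}

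We use the following form of F\"ollmer's theorem~\cite{Follmer}. Let $f$ be a
bounded probability density with respect to $\gamma$, and let
$f_t(x)=\int f(x+\sqrt{1-t}\,u)\gamma(du)$. There are a standard Brownian motion
$W$ and a process $U$ on $[0,1]$ such that $U_t$ has density $f_t$ with respect to
$\N(0,tI_p)$, and
\[
U_1=W_1+\int_0^1\nabla\log f_t(U_t)\,dt,\qquad
\E\int_0^1|\nabla\log f_t(U_t)|^2dt=2\int f\log f\,d\gamma .
\]
This is~\cite[Theorem~2]{Lehec} for Wiener measure reweighted by $f$ at time one.
The drift is identified by It\^o's formula, since $f_t$ is smooth and positive for
$t<1$.

Apply this to $f(u)=g(Bu)/m(0)$. Then $f_t(x)=\psi_t(Bx)/m(0)$, where
\[
\psi_t(w)=\int g(w+\sqrt{1-t}\,Bu)\,\gamma(du)
\]
is smooth and positive for $t<1$. Set
\[
Z=W_1,\qquad \vartheta_t=(\nabla\log\psi_t)(BU_t),\qquad
\Theta=\int_0^1\vartheta_t\,dt .
\]
Then $U_1=Z+B^T\Theta$ has the required law. As $f\leq e^D$, Jensen's inequality
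gives $\E|B^T\Theta|^2\leq2D$.

Now fix $t\in(0,1)$ and $w\in\R^p$. Let $v$ equal
$-\mathrm{sign}(\nabla\psi_t(w))$ on $T$ and zero elsewhere. Then
\begin{align*}
|(\nabla\psi_t(w))_T|_1
&=\lim_{r\downarrow0}\frac{\psi_t(w)-\psi_t(w+rv)}r\\
&\leq\liminf_{r\downarrow0}\frac1r\int(g-g_r)(w+\sqrt{1-t}\,Bu)\,\gamma(du).
\end{align*}
The integrand is nonnegative. Put $w=\sqrt t\,Bx$ and integrate over
$x\sim\gamma$. The formula for the law of $U_t$, Fatou's lemma and~\eqref{slope}
give
\begin{align*}
\E|(\vartheta_t)_T|_1
&=\frac1{m(0)}\int\big|(\nabla\psi_t(\sqrt t\,Bx))_T\big|_1\,\gamma(dx)\\
&\leq\liminf_{r\downarrow0}\frac{m(0)-m(r)}{r\,m(0)}\leq\frac D{r_0}.
\end{align*}
Integrating over $t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.box}]
We apply Lemma~\ref{lem.couple} with $r_0=\ell/4$. To bound $m(r_0)$ from below,
we first find a short vector that $B$ maps well inside the box, and then bound
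the Gaussian mass near that vector.

Let $F=\{w:w_S=y,\ |w_T|_\infty\leq\ell/8\}$ and $a=4\ell\sqrt{K_1s/\rho}$.
By~\eqref{RE}, every $v\in\R^p$ satisfies
\[
\min_{w\in F}v^Tw\leq2\ell|v_S|_1-\frac\ell8|v_T|_1
\leq a|B^Tv|=\max_{|u|\leq a}v^TBu .
\]
So no hyperplane strictly separates the compact convex sets $F$ and
$\{Bu:|u|\leq a\}$. Hence there is a $u_0$ with $|u_0|\leq a$ and $Bu_0\in F$.

Consider the symmetric set
\[
Q=\{u:|(Bu)_S|_\infty\leq\tau,\ |(Bu)_T|_\infty\leq\ell/8\}.
\]
By~\eqref{box}, $g_{r_0}(Bu)\geq e^{-1}$ for $u\in u_0+Q$. By symmetry,
\[
\gamma(u_0+Q)=e^{-|u_0|^2/2}\int_Q\cosh(u_0^Tu)\,\gamma(du)
\geq e^{-a^2/2}\gamma(Q).
\]
\v{S}id\'ak's inequality~\cite{Sidak} states that the probability of a centered
Gaussian vector lying in a centered box is at least the product of the marginal
probabilities. Under $\gamma$, each $(Bu)_j$ has variance at most $K_1\rho$. The
factor for $j\in S$ is therefore at least $\tau/(3\sqrt{K_1\rho})$. The factor for
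$j\in T$ is at least $1-2\exp(-\ell^2/(128K_1\rho))$, which exceeds $1-1/(2p)$ when
$L\geq L_0$. Consequently $m(r_0)\geq e^{-D}$ with
\[
D=1+\frac{a^2}2+s\log\left(3n\ell\sqrt{K_1\rho}\right)+\log2\leq Cs\ell^2/\rho .
\]
The last step uses $\ell^2/\rho=L^2\rho\log p$ and $p\geq n$.

Lemma~\ref{lem.couple} gives $\E|B^T\Theta|^2\leq Cs\ell^2/\rho$ and
$\E|\Theta_T|_1\leq Cs\ell/\rho$. Taking expectations in~\eqref{RE} with $v=\Theta$,
we get $\E|\Theta_S|_1\leq\sqrt s\,\E|\Theta|\leq Cs\ell/\rho$.
\end{proof}

\section{Proofs of the remaining results.}

\begin{proof}[Proof of Corollary~\ref{cor}]
Work on the event where~\eqref{sup} holds. Taking expectations in the coupling
gives $\sqrt n|\bar b-\beta^\circ|_\infty\leq Cr_n$. So~\eqref{sup} remains true,
with a larger constant, when $\beta^\circ$ is replaced by $\bar b$.

(a) The posterior law of $\sqrt{n/\Omega_{jj}}(b_j-\bar b_j)$ is log-concave and is
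within $Cr_n$ of $\N(0,1)$ in the $1$-Wasserstein distance. Log-concave densities
that converge weakly to a density also converge in total
variation~\cite[Proposition~2]{CS}. Applying this along arbitrary sequences of
$(j,\beta,Y)$ gives the uniform convergence. The coverage statement follows
because $\sqrt n(\beta^\circ-\beta)\sim\N(0,\Omega G\Omega)$ under $\Pb$.

(b) Put $|v|_*=\max_j|v_j|/\sqrt{\Omega_{jj}}$, and let $F$ be the distribution
function of $|\Omega^{1/2}Z|_*$. We use Theorems~2 and~3 of~\cite{CCK}, applied to
the $2p$ standardized coordinates and their negatives. They give, for all $x$ and
$t>0$,
\begin{align}
\big|\Pb\{\sqrt n|\beta^\circ-\beta|_*\leq x\}-F(x)\big|
&\leq C\omega_n^{1/3}\{1\vee\log(p/\omega_n)\}^{2/3},\label{comp}\\
F(x+t)-F(x-t)&\leq Ct\sqrt{\log p}.\label{anti}
\end{align}
The right side of~\eqref{comp} tends to zero. By~\eqref{anti} and Markov's
inequality, the posterior distribution function of $\sqrt n|b-\bar b|_*$ is
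uniformly within
\[
C\inf_{t>0}\left(t\sqrt{\log p}+r_n/t\right)=o(1)
\]
of $F$. Hence $F(\hat q)\to1-\alpha$ in probability. Also, \eqref{comp},
\eqref{anti} and the bound on $\bar b-\beta^\circ$ show that
$F(\sqrt n|\bar b-\beta|_*)$ converges in law to the uniform distribution on
$[0,1]$. Since $F$ is strictly increasing on $[0,\infty)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.large}]
Choose $c$ so that $\delta\leq1/(2K)$. Put
\[
\Sigma'=(1-\delta)\Sigma,\quad \Omega'=\Omega/(1-\delta),\quad
B'=A'\Omega'^{1/2},\quad \beta'=\beta+\Omega'X^T\epsilon/n .
\]
Then $A'=G-\Sigma'$ and $|B'^Tv|^2\geq\frac12|B^Tv|^2-K\delta^2|v|^2$. So $\Sigma'$
satisfies Assumption~\ref{a.re} and the eigenvalue bounds of
Assumption~\ref{a.inv}, with $4K$ in place of $K$. Together with
Assumption~\ref{a.size}, these were all that we used for~\eqref{B}
and~\eqref{event}. Thus $B'$ satisfies~\eqref{B} with a larger $K_1$, and
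$\xi'=\sqrt nA'(\beta'-\beta)$ satisfies $|\xi'|_\infty\leq\ell/4$ with probability
at least $1-1/p$.

By~\eqref{rip}, $d^TA'd\geq\sqrt s\lambda_n|d|^2$ whenever $|d|_0\leq2s$. In
particular the minimum in~\eqref{prior2} is attained. Since
$z=\Sigma'\beta'+A'\beta$, the log posterior density is, up to a constant,
\[
-\frac n2(b-\beta')^T\Sigma'(b-\beta')
-n\max_{|\theta|_0\leq s}
\left\{(\theta-\beta)^TA'b-\tfrac12\theta^TA'\theta-\eta|\theta|_1\right\}.
\]
Substitute $b=\beta'+\Omega'^{1/2}u/\sqrt n$ and write $d=\sqrt n(\theta-\beta)$. The
law of $u$ is then proportional to $\exp(-H(\xi'+B'u))\gamma(du)$, where
\[
H(x)=\max_{|\theta|_0\leq s}
\left\{d^Tx-\tfrac12d^TA'd-\sqrt n\,\ell\,(|\theta|_1-|\beta|_1)\right\}.
\]
As a maximum of affine functions, $H$ is convex. Taking $\theta=\beta$ shows that
$H\geq0$. So the posterior is proper and log-concave.

With $S,T,\sigma$ as before,
$\sqrt n(|\theta|_1-|\beta|_1)\geq\sigma^Td_S+|d_T|_1$. If
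$|x_S-\ell\sigma|_\infty\leq\tau$ and $|x_T|_\infty\leq\ell$, it follows that
\[
H(x)\leq\sup_{t\geq0}\left(\tau\sqrt s\,t-\tfrac12\sqrt s\lambda_nt^2\right)
=\frac{\sqrt s\,\tau^2}{2\lambda_n}\leq1 .
\]
Hence Lemma~\ref{lem.box} applies to $B'$ and $g(w)=\exp(-H(\xi'+w))$, with
$y=\ell\sigma-\xi'_S$. It gives $\sqrt n(b-\beta^\circ)=\Omega^{1/2}Z+R$, where
\[
R=\frac{(\Omega G-I)\Theta+\delta\Theta}{1-\delta}
+\left(\frac1{\sqrt{1-\delta}}-1\right)\Omega^{1/2}Z
+\frac\delta{1-\delta}\,\frac{\Omega X^T\epsilon}{\sqrt n}.
\]
The coordinates of $\Omega X^T\epsilon/\sqrt n$ have variance at most $2K$. They are
therefore all bounded by $C\sqrt{\log p}$ with probability at least $1-1/p$. On the
intersection of the two events,
\[
\E(|R|_\infty\mid Y)\leq
C\left(\lambda_n\E|\Theta|_1+\delta\,\E|\Theta|+\delta\sqrt{\log p}\right)
\leq Cr_n .
\]
The proof of Corollary~\ref{cor} used only~\eqref{sup} and log-concavity of the
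posterior, so it applies here too.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.gauss}]
Take $\Sigma=\Sigma_0$. Constants now depend on $K_0$. The standard concentration
and covering bounds used here can be found in~\cite{Ver}.

For fixed vectors $v,v'$, Bernstein's inequality gives
$|v^TAv'|\leq C\lambda_n|v||v'|$ outside an event of probability $p^{-3}$. Apply
this to all pairs drawn from $\beta$, the $e_j$ and the $\Omega e_j$. We obtain
Assumption~\ref{a.inv} and the bounds on $G_{jj}$, $|A|_{\max}$, $\omega_n$ and
$|A\beta|_\infty$.

Write $X=\Gamma\Sigma^{1/2}$, where $\Gamma$ has independent standard normal
entries, and put $V=\Gamma^T\Gamma/n-I$. Then $A=\Sigma^{1/2}V\Sigma^{1/2}$. This is
almost surely invertible, because $\det V$ is a nonzero polynomial in $\Gamma$.
With probability tending to one, $\|\Gamma\|\leq3\sqrt p$, which completes
Assumption~\ref{a.size}.

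For a fixed unit vector $x$, rotation invariance gives
\[
x^TVx\overset d=\frac{\chi^2_n}n-1,\qquad
|Vx|^2\overset d=\left(\frac{\chi_n^2}n-1\right)^2+\frac{\chi^2_n\chi^2_{p-1}}{n^2},
\]
with independent chi-squared variables. The unit spheres of the subspaces
$\Sigma^{1/2}\R^J$, $|J|=k$, have $1/4$-nets with at most $(9p)^k$ points in total.
The largest absolute value of a quadratic form on such a sphere is at most twice
that on its net. With $k=2s$, the first identity and a union bound
give~\eqref{rip}.

By the second identity, $|x^T(V^2/\rho-I)x|\leq1/8$ outside an event of probability
$4e^{-c_1n}$, for large $n$ and an absolute constant $c_1>0$. Take
$k=\lfloor c_2/\lambda_n^2\rfloor$ with $c_2$ small, so that $k\to\infty$ and
$(9p)^k\leq e^{c_1n/2}$. Since $A\Omega A=\Sigma^{1/2}V^2\Sigma^{1/2}$, with
probability tending to one the matrix $N=A\Omega A/\rho-\frac34\Sigma$ satisfies
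\[
0\leq v^TNv\leq\tfrac12v^T\Sigma v\qquad\text{whenever }|v|_0\leq k .
\]
We pass to arbitrary $v\neq0$ by Maurey's sampling argument, as in the transfer
principle of Oliveira~\cite{Oliveira}. Let $\bar v$ be the average of $k$
independent vectors, each equal to $|v|_1\mathrm{sign}(v_j)e_j$ with probability
$|v_j|/|v|_1$. Then $|\bar v|_0\leq k$, so
\[
0\leq\E\,\bar v^TN\bar v\leq\left(1-\frac1k\right)v^TNv+\frac{K_0|v|_1^2}{2k}.
\]
Thus $v^TNv\geq-C\lambda_n^2|v|_1^2$, which gives Assumption~\ref{a.re}.
\end{proof}

\end{document}
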